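# Constrained Stochastic Linear-Quadratic Control with a Vector State: Optimal Feedback from Almost Every Initial State When Control Noise Is Radial or Absent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Gao, Lu and Li solved the stochastic linear-quadratic (LQ) problem with the constraint $Hu\le d|x|$ for a scalar state. We extend their finite-horizon theorem to any state dimension, where the problem is in general nonconvex. The coefficients are bounded and deterministic, a bounded feasible gain exists, and the cost is nonnegative with a uniformly positive control weight. The state-dependent noise may be degenerate. The control-dependent noise is absent or radial, which is automatic in dimension one. The two Riccati equations become one equation on the unit sphere, solved in the vanishing viscosity sense, and a quadratic program gives a homogeneous feedback. This feedback need not be Lipschitz. Nevertheless, for almost every initial state the closed-loop equation has a unique strong solution, which yields the unique optimal control. In dimension two an optimal control exists for every initial state. Examples show that uniqueness can fail at exceptional states, and that non-radial control noise can destroy existence at almost every state.

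## 1. Introduction

This paper concerns LQ control of an Itô system whose admissible inputs scale with the size of the state, $H(t)u\le d(t)|x|$. Wu, Gao, Lu and Li [1] studied this model for a scalar state. Their main result, Theorem 2, gives the optimal control as a piecewise linear feedback, with one Riccati equation for each sign of the state.

Related feedback formulas were obtained earlier for no-shorting constraints [2] and for cone constraints with random coefficients [3]. Later work added regime switching [4], jumps [5], nonlinear homogeneous dynamics [6] and indefinite weights [7]. All these constrained feedback formulas require a scalar state. For a vector state and nonnegative controls, [7] describes the open-loop optimum by a Hamiltonian system. The multidimensional Riccati theory is described in [8] as open even for cones.

When $d$ has a positive entry, the feasible pairs $(x,u)$ need not form a convex set, and even existence becomes a difficulty. Compactness methods [9] produce weak or relaxed controls, which need not be adapted to the given Brownian motion. The usual constructions of a strong optimal feedback use uniformly elliptic noise [10] or a $C^{1,1}$ value function [11]. Neither is available here.

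Our contribution has three parts. They assume bounded deterministic coefficients, a bounded feasible gain and a nonnegative cost with uniformly positive control weight.

1. We remove the restriction to a scalar state when the control-dependent noise is absent or radial. This class contains the dynamics of [1] and all linear systems with state-multiplicative noise and control in the drift. For almost every initial state there is a unique optimal control. It is generated by a homogeneous feedback whose closed-loop equation has a unique strong solution.
2. We prove that nearly optimal gains, bounded by a constant fixed below, converge to the optimal one at those states, with an explicit rate. In dimension two we obtain existence at every state.
3. We show that the exceptional set is needed for uniqueness. We also show that neither the condition on the noise nor the positivity of the control weight can simply be dropped.

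To our knowledge, such strong existence and uniqueness results have not been obtained before without convexity or ellipticity. The main new step shows that the gradient of the value function satisfies a Lipschitz bound around an optimal path, at any given scale and with high probability. Two optimal paths therefore cannot separate.

Several ideas come from earlier work. The passage to the sphere is classical in stability theory [12]. Semiconcavity and vanishing viscosity are standard tools [10, 13]. In deterministic control, regularity of the value function propagates along optimal paths [14, 15], and Mather's graph theorem [16] is a related Lipschitz property. Our count of dyadic scales is in the spirit of Crippa and De Lellis [17]. Almost everywhere well-posedness for one-sided Lipschitz drifts is studied in [18], but we impose no such condition on the closed-loop drift.

Section 2 formulates the problem and Section 3 solves it. Section 4 gives the examples and Section 5 concludes.

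*Notation.* A prime denotes transpose, $|\cdot|$ is the Euclidean norm, and $\mathbb S$ is the unit sphere of $\mathbb R^N$. Spatial derivatives are written $\nabla$, $\nabla^2$ or with a subscript. The superdifferential of a semiconcave function is $\partial$. The constant $c$ may change from line to line. Time arguments are often omitted.

## 2. Problem Formulation

Let $W$ be an $m$-dimensional Brownian motion with its augmented filtration. The state $x\in\mathbb R^N$ and the control $u\in\mathbb R^n$ satisfy
$$
dx=(Ax+Bu)\,dt+\sum_{j=1}^m\big(C_jx+\Pi(x)D_ju\big)\,dW_j,\qquad x(0)=x_0\ne0, \tag{1}
$$
$$
H(t)u(t)\le d(t)|x(t)|. \tag{2}
$$
Here $\Pi(x)=xx'/|x|^2$ for $x\neq0$, and $\Pi(0)=I$. If $N=1$, then $\Pi\equiv1$ and (1) is the system of [1]. If all $D_j$ vanish, (1) is the general linear system with state-multiplicative noise.

A pair $(x,u)$ is *admissible* if $u$ is progressively measurable, $\mathrm E\int_0^T|u|^2dt<\infty$, $x$ is a continuous adapted solution of (1), and (2) holds $dt\otimes d\mathbb P$-almost everywhere. Then $\mathrm E\sup_t|x(t)|^2<\infty$. The problem is
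$$
(\mathcal P^T_{\rm LQ})\qquad \min\ \mathrm E\left[\int_0^T\begin{pmatrix}u\\x\end{pmatrix}'Q(t)\begin{pmatrix}u\\x\end{pmatrix}dt+x(T)'q_Tx(T)\right],\qquad Q=\begin{pmatrix}R&S\\S'&q\end{pmatrix},
$$
over admissible pairs. Its infimum is denoted by $v(\mathcal P^T_{\rm LQ})$.

**Assumption 1.** All data are deterministic Borel functions of time, and $A,B,C_j,D_j,Q$ are bounded. The set $\mathcal K(t)=\{K\in\mathbb R^n:H(t)K\le d(t)\}$ is nonempty, and its point $K_0(t)$ of least norm is bounded in $t$.

The condition on $\mathcal K(t)$ holds, for example, whenever $d(t)\ge0$.

**Assumption 2.** $Q(t)\succeq0$, $q_T\succeq0$, and $R(t)\succeq\delta I$ for some $\delta>0$.

No rank condition is placed on $B$, $C_j$ or $D_j$. In [1], $R$ may be singular, while $\sum_jD_j'D_j\succ0$. If $N=1$, this positivity is uniform in $t$, and $q_T>0$, that case reduces to ours. Indeed, Itô's formula for $q_Te^{\lambda(t-T)}x^2$ replaces the terminal cost by a constant plus the running cost
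$$
q_Te^{\lambda(t-T)}\Big(\lambda x^2+2x(Ax+Bu)+\sum_j(C_jx+D_ju)^2\Big),
$$
which is uniformly positive definite for large $\lambda$. When $R$ and $q_T$ both degenerate, an optimal control may not exist (Example 3).

## 3. Solution Procedure for Problem $(\mathcal P^T_{\rm LQ})$

Assumptions 1 and 2 hold throughout this section.

### 3.1 State Separation Property

For $\theta\in\mathbb R^N$ and $K\in\mathbb R^n$, define
$$
\begin{aligned}
\nu_j&=(I-\theta\theta')C_j\theta,\qquad \sigma_j=\theta'(C_j\theta+D_jK),\\
\mu&=(I-\theta\theta')(A\theta+BK)-\sum_j\big(\sigma_j\nu_j+\tfrac12|\nu_j|^2\theta\big),\\
\gamma&=2\theta'(A\theta+BK)+\sum_j\big(\sigma_j^2+|\nu_j|^2\big),\\
\ell&=K'RK+2K'S\theta+\theta'q\theta,\qquad \ell_T=\theta'q_T\theta,
\end{aligned}
$$
and
$$
f(t,\theta,K,g,p)=\ell+g\gamma+p'\Big(\mu+2\sum_j\sigma_j\nu_j\Big).
$$

**Theorem 1.** *(a) Let $(x,u)$ be admissible. Until $x$ reaches zero, $K=u/|x|$ belongs to $\mathcal K(t)$, and $\theta=x/|x|$ and $y=|x|^2$ satisfy*
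$$
d\theta=\mu\,dt+\sum_j\nu_j\,dW_j,\qquad dy=y(\gamma\,dt+2\sigma'dW). \tag{3}
$$
*The running cost is $y\ell$.*

*(b) For $g\ge0$, the function $f$ has a unique minimizer $\mathbf k=\mathbf k(t,\theta,g,p)$ over $\mathcal K(t)$, and*
$$
f(t,\theta,K,g,p)-f(t,\theta,\mathbf k,g,p)\ge\delta|K-\mathbf k|^2,\qquad K\in\mathcal K(t). \tag{4}
$$
*The map $\mathbf k$ is Borel. On bounded sets of $(\theta,g,p)$ it is bounded and Lipschitz, uniformly in $t$. For $\theta\in\mathbb S$ it depends on $p$ only through $(I-\theta\theta')p$.*

*Proof.* At a unit vector $\theta$, put $P=I-\theta\theta'$. The first and second derivatives of $x/|x|$ in a direction $h$ are $Ph$ and $-2(\theta'h)Ph-|Ph|^2\theta$. The $j$-th diffusion vector in (1) is $|x|(\nu_j+\sigma_j\theta)$. Itô's formula gives (a).

Up to a term free of $K$, we have $f=K'\Omega K+2\omega'K$ with
$$
\Omega=R+g\sum_jD_j'\theta\theta'D_j\succeq\delta I.
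$$
The minimizer is characterized by $(\Omega\mathbf k+\omega)'(K-\mathbf k)\ge0$ for all $K\in\mathcal K(t)$. This gives (4) and $\delta|\mathbf k-K_0|\le|\Omega K_0+\omega|$. For two sets of arguments it gives
$$
\delta|\mathbf k-\bar{\mathbf k}|\le|(\Omega-\bar\Omega)\bar{\mathbf k}+\omega-\bar\omega|.
$$
Measurability follows from the measurable selection theorem. Finally, for $\theta\in\mathbb S$ the part of $\mu+2\sum_j\sigma_j\nu_j$ that depends on $K$ is orthogonal to $\theta$. ∎

The diffusion coefficients $\nu_j$ of the direction do not depend on $K$. This is the purpose of the projection $\Pi$.

Let $\mathcal G_L$ be the set of progressively measurable processes with $K(t)\in\mathcal K(t)$ and $|K|\le L$. We call them *gains*. Substituting $u=|x|K$ in (1) gives an equation with Lipschitz coefficients. Its solution is denoted by $X(t;x_0)$ and its cost by $J(x_0;K)$. By (3), $X$ never vanishes. Standard stability estimates show that $J$ is continuous in $(x_0,K)$, with the $L^2$ topology on $\mathcal G_L$.

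Let $\Phi$ be the Jacobian of $X$ in $x_0$. For $|x_0|=1$, the suprema over $t$ of
$$
|X|,\quad |X|^{-1},\quad \|\Phi\|,\quad\|\Phi^{-1}\|,\quad |h|^{-2}\big|X(t;x_0+h)-X(t;x_0)-\Phi(t)h\big| \tag{5}
$$
have moments of all orders, bounded uniformly in $K\in\mathcal G_L$ and $h\neq0$. Indeed, $y$, $\Phi$ and their inverses solve linear equations with bounded coefficients. Each coefficient $b$ in the equation for $X$ is positively homogeneous of degree one and smooth away from zero. Hence
$$
|b(x+h)-b(x)-b_x(x)h|\le c|h|^2/|x|\quad\text{for all }h,
$$
and the last bound follows from the Burkholder–Davis–Gundy and Gronwall inequalities.

### 3.2 The Riccati Equation on the Sphere

Put $F(t,\theta,g,p)=\inf_{K\in\mathcal K(t)}f(t,\theta,K,g,p)$. The Riccati equation of the problem is
$$
\partial_tG+\tfrac12\sum_j\nu_j'\nabla^2G\,\nu_j+F(t,\theta,G,\nabla G)=0,\qquad G(T)=\ell_T,\qquad\theta\in\mathbb S. \tag{6}
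$$
Its left side does not depend on how $G$ is extended off $\mathbb S$. For $N=1$ we have $\mathbb S=\{\pm1\}$ and $\mu=\nu_j=0$, so (6) is exactly the pair of ordinary differential equations in [1].

Since (6) is degenerate, we solve it by vanishing viscosity. Fix a smooth map $\pi:\mathbb R^N\to\mathbb R^N$ that has period $8$ in each coordinate and equals the identity on $\{|z|\le2\}$. Extend all coefficients from $\mathbb S$ to $z\in\mathbb R^N$ by evaluating them at $\theta=\pi(z)$. For $0<\eta\le1$, consider
$$
\partial_tG^\eta+\tfrac12\sum_j\nu_j'\nabla^2G^\eta\nu_j+\tfrac{\eta^2}2\operatorname{tr}\nabla^2G^\eta+F(t,z,G^\eta,\nabla G^\eta)=0,\qquad G^\eta(T)=\ell_T. \tag{7}
$$
We call $w$ *classical* if $w,\nabla w,\nabla^2w$ are continuous and $w$ is a time primitive of a locally bounded Borel function $\partial_tw$ that is continuous in $z$. Itô's formula holds for such functions.

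**Lemma 1.** *Equation (7) has a periodic classical solution $G^\eta$. There are a function $G^0$ and constants independent of $\eta$ such that*
$$
0\le G^\eta\le c_1,\qquad|\nabla G^\eta|\le c_1,\qquad\nabla^2G^\eta\preceq cI,\qquad|G^\eta-G^0|\le c\eta. \tag{8}
$$
*Fix $L\ge\sup_t|K_0(t)|$ such that $|\mathbf k(t,\pi(z),g,p)|\le L$ whenever $0\le g\le c_1$ and $|p|\le3c_1$. Then*
$$
G^0(0,x_0)=\inf_{K\in\mathcal G_L}J(x_0;K),\qquad x_0\in\mathbb S. \tag{9}
$$

*Proof. Step 1: a truncated equation.* For the moment take any $L\ge\sup_t|K_0(t)|$. Replace $F$ by the minimum $F_L$ of $f$ over $\mathcal K(t)\cap\{|K|\le L\}$. Then $F_L$ is Lipschitz in $(g,p)$. In spatial Hölder norms, with $0<\alpha<1$,
$$
\|F_L(t,\cdot,w,\nabla w)\|_\alpha\le c_L(1+\|w\|_{1+\alpha}).
$$

We use the following Schauder theorem [19, 20]. Let $a$ and $\phi$ be Borel in $t$ and bounded in $C^\alpha(\mathbb R^N)$ uniformly in $t$. Let $a$ be uniformly elliptic and let $\psi\in C^{2+\alpha}$. Then the problem
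$$
\partial_tw+\operatorname{tr}(a\nabla^2w)+\phi=0,\qquad w(T)=\psi
$$
has a unique solution that is bounded in $C^{2+\alpha}$, and
$$
\sup_t\|w(t)\|_{2+\alpha}\le c\big(\|\psi\|_{2+\alpha}+\sup_t\|\phi(t)\|_\alpha\big).
$$

Freezing the arguments of $F_L$ therefore defines a compact map on the periodic functions in $C([0,T];C^{1+\alpha})$. It is continuous by the maximum principle and interpolation. The fixed points of its multiples by numbers in $[0,1]$ are bounded in supremum norm by the maximum principle. The Schauder estimate and interpolation then bound them in $C^{2+\alpha}$. Schaefer's theorem gives a classical solution $G^\eta$ of the truncated equation. Since $F_L(t,z,0,0)\ge0$ and $\ell_T\ge0$, we have $G^\eta\ge0$.

*Step 2: a control representation.* Add an independent $N$-dimensional Brownian motion $\tilde W$, and allow the gains to depend on it. Starting from $(z,1)$ at time $t$, let
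$$
dz=\mu\,ds+\sum_j\nu_j\,dW_j+\eta\,d\tilde W,\qquad dy=y(\gamma\,ds+2\sigma'dW),
$$
$$
\mathcal J^\eta(t,z;K)=\mathrm E\Big[\int_t^Ty\ell\,ds+y(T)\ell_T(z(T))\Big].
$$
The proof of Theorem 1(b) applies to the truncated set, so the minimizing feedback is Lipschitz in $z$. Itô's formula for $yG^\eta$ now gives
$$
G^\eta(t,z)=\min_K\mathcal J^\eta(t,z;K). \tag{10}
$$
The choice $K=K_0$ shows that $G^\eta\le\bar g$, with $\bar g$ independent of $L$ and $\eta$.

*Step 3: a gradient bound independent of $L$ and $\eta$.* Fix $(t,z)$ and its optimal gain process $K$. The function $\mathcal J^\eta(t,\cdot\,;K)$ touches $G^\eta(t,\cdot)$ from above at $z$, so their gradients agree there. Put $Y=G^\eta(s,z(s))$ and $Z_j=\nu_j'\nabla G^\eta$. Then
$$
dY=-(\ell+\gamma Y+2Z'\sigma)\,ds+Z'dW+\eta(\nabla G^\eta)'d\tilde W.
$$
Let $\xi$ and $\lambda$ be the derivatives of $z(\cdot)$ and $\log y$ in a unit initial direction $e$, with $K$ held fixed. They satisfy
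$$
d\xi=\mu_z\xi\,ds+\sum_j(\nu_j)_z\xi\,dW_j,\qquad d\lambda=(\gamma_z\xi-4\sigma'\sigma_z\xi)\,ds+2(\sigma_z\xi)'dW.
$$
Differentiate $\mathcal J^\eta$ and eliminate $\lambda$ by applying Itô's formula to $\lambda yY$. The result is
$$
e'\nabla G^\eta(t,z)=\mathrm E\Big[\int_t^Ty\big(\ell_z+Y\gamma_z+2Z'\sigma_z\big)\xi\,ds+y(T)(\ell_T)_z\,\xi(T)\Big]. \tag{11}
$$
The integrand is bounded by $cy|\xi|(1+|K|^2+|Z|^2)$.

Let $\chi(g)=a+g-ag^2$, where $a\in(0,1]$ is so small that $\chi_g\ge\frac12$ on $[0,\bar g]$. The drift of $|\xi|$ is at most $c(1+|K|)|\xi|$, and its diffusion coefficient is at most $c|\xi|$ in norm. Hence the drift of $y|\xi|\chi(Y)$ is at most
$$
y|\xi|\Big[a(1+Y^2)\gamma-\chi_g(Y)\ell-a|Z|^2+c(1+|K|+|Z|)\Big].
$$
We have $\gamma\le c(1+|K|^2)$ and $\ell\ge\max\{0,\frac\delta2|K|^2-c\}$. For a fixed small $a$, the bracket is therefore at most $c-c^{-1}(|K|^2+|Z|^2)$.

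All the stochastic integrals are martingales, since $K$ and $Z$ are bounded for fixed $L$ and $\eta$. As $a\le\chi(Y)\le c$, Gronwall's inequality gives
$$
\mathrm E\big[y(T)|\xi(T)|\big]+\mathrm E\int_t^Ty|\xi|(1+|K|^2+|Z|^2)\,ds\le c.
$$
No constant in this estimate depends on $L$ or $\eta$. Together with (11), it proves the first two bounds in (8).

*Step 4: conclusion.* Fix $L$ as in the statement. The truncation is then inactive, so $G^\eta$ solves (7). For this $L$, the coefficients have bounded spatial derivatives of every order. The usual estimates for derivatives of solutions [13, Chapter 2] give, uniformly in $K$,
$$
\|\nabla^2\mathcal J^\eta\|\le c,\qquad|\mathcal J^\eta-\mathcal J^0|\le c\eta.
$$
With $G^0=\inf_K\mathcal J^0$, formula (10) yields the rest of (8).

For $\eta=0$ and $z\in\mathbb S$, the system of Step 2 is (3). It involves $\tilde W$ only through the gain. Conditioning on $\tilde W$ writes the cost of such a gain as an average of costs of gains in $\mathcal G_L$. This proves (9). ∎

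From now on $\mathcal G=\mathcal G_L$, and $G$ is the restriction of $G^0$ to $\mathbb S$. We call $G$ the *vanishing viscosity solution* of (6).

It also has an intrinsic description. It is the supremum of all classical $w$ that satisfy $w(T)\le\ell_T$ and make the left side of (6) nonnegative on $\mathbb S$. Indeed, Itô's formula gives $w\le\mathcal J^0$ on $\mathbb S$ for each such $w$. Conversely, (4) shows that lowering $G^\eta$ by a small $\varepsilon$ lowers $F$ by at most $c\varepsilon$. By (8), $G^\eta-\eta^2e^{b(T-t)}$ is therefore such a $w$ for a large fixed $b$ and all small $\eta$.

For $N=1$, Step 2 applies with $\eta=0$ to the truncated ordinary differential equations. Thus $G(\cdot,\pm1)$ solve the two Riccati equations of [1].

For $0\le\eta\le1$, define
$$
V^\eta(t,x)=|x|^2G^\eta(t,x/|x|),\qquad V^\eta(t,0)=0,\qquad V=V^0.
$$
By (8) there is a constant $c_0$ such that
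$$
V^\eta(t,\cdot)-c_0|\cdot|^2\ \text{is concave},\qquad|p|\le3c_1|x|\ \text{ for all }p\in\partial V^\eta(t,x). \tag{12}
$$
Choose any Borel selection $p^\eta(t,\theta)\in\partial V^\eta(t,\theta)$. For $\eta>0$ it is just the gradient. Put
$$
\kappa^\eta(t,\theta)=\mathbf k\big(t,\theta,G^\eta(t,\theta),p^\eta(t,\theta)\big),\qquad\theta\in\mathbb S.
$$
By Theorem 1, $|\kappa^\eta|\le L$ and
$$
|\kappa^\eta(t,\theta)-\kappa^\eta(t,\bar\theta)|\le c\big(|\theta-\bar\theta|+|p^\eta(t,\theta)-p^\eta(t,\bar\theta)|\big). \tag{13}
$$
A gain $K$ is called *$\Delta$-optimal* at $x_0$ if $J(x_0;K)\le V(0,x_0)+\Delta$.

**Lemma 2.** *(a) Let $(x,u)$ be admissible with cost $J$, and let $\zeta$ be the first zero of $x$. For $\eta>0$,*
$$
J\ge V^\eta(0,x_0)+\delta\,\mathrm E\int_0^{\zeta\wedge T}|x|^2|K-\kappa^\eta(t,\theta)|^2dt-c\eta^2\,\mathrm E\int_0^T|x|^2dt. \tag{14}
$$

*(b) There is a constant $c_2$ such that, if $|x_0|=1$, $\eta>0$ and $K\in\mathcal G$ is $\Delta$-optimal, then*
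$$
\mathrm E\int_0^T|K-\kappa^\eta(t,\theta)|\,dt\le c_2\sqrt{\Delta+\eta}. \tag{15}
$$

*(c) For $K\in\mathcal G$, $0\le\eta\le1$ and a stopping time $\tau\le T$, put*
$$
\Psi(x_0)=\mathrm E\Big[\int_0^\tau|X|^2\ell\,dt+V^\eta(\tau,X(\tau;x_0))\Big].
$$
*Then $V(0,x_0)-c\eta|x_0|^2\le\Psi(x_0)\le J(x_0;K)+c\eta|x_0|^2$.*

*Proof.* Let $\eta>0$. The gradients of $V^\eta$ and $G^\eta$ have the same tangential part on $\mathbb S$. By (3), (7), (4) and (8), the process $V^\eta(t,x(t))+\int_0^ty\ell\,ds$ has, before $\zeta$, the drift
$$
y\Big[f(t,\theta,K,G^\eta,\nabla G^\eta)-F(t,\theta,G^\eta,\nabla G^\eta)-\tfrac{\eta^2}2\operatorname{tr}\nabla^2G^\eta\Big]\ge y\big[\delta|K-\kappa^\eta|^2-c\eta^2\big].
$$
Its diffusion coefficient is bounded by $c|x|(|x|+|u|)$, so its local martingale part is a martingale. Stop when $|x|$ reaches a small level and let that level tend to zero. Since $V^\eta(t,0)=0$ and all costs are nonnegative, we obtain (a).

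Part (b) follows from (a), (8), the Cauchy–Schwarz inequality and the bound on $|X|^{-1}$ in (5). For (c), integrate the drift inequality over $[0,\tau]$ and over $[\tau,T]$. The case $\eta=0$ follows by passing to the limit. ∎

### 3.3 Nearly Optimal Paths Do Not Separate

Call $x_0\ne0$ *regular* if there is $\Lambda<\infty$ such that
$$
2V(0,x_0)-V(0,x_0+h)-V(0,x_0-h)\le\Lambda|h|^2\qquad\text{for }|h|\le|x_0|/2. \tag{16}
$$
Only small $h$ matter in this condition, and it is invariant under positive scaling of $x_0$. By Alexandrov's theorem, a concave function has a second-order Taylor expansion almost everywhere. Hence (12) shows that almost every $x_0$ is regular. For $N=1$, every $x_0\ne0$ is regular.

In this subsection $x_0\in\mathbb S$ is regular, and constants may depend on $\Lambda$. The next lemma carries (16) along a nearly optimal path. Its probability bound is the same at all scales $\varepsilon$.

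**Lemma 3.** *Let $0<\varepsilon\le1$, $M\ge1$ and $\Delta,\eta\in[0,\varepsilon^2]$. Let $K\in\mathcal G$ be $\Delta$-optimal at $x_0$, with direction process $\theta$. Outside an event of probability at most $cM^{-1/5}$,*
$$
\operatorname{diam}\bigcup_{|z-\theta(t)|\le\varepsilon}\partial V^\eta(t,z)\le M\varepsilon\qquad\text{for all }t\in[0,T]. \tag{17}
$$

*Proof.* Fix a stopping time $\tau\le T$ and a vector $h$ with $|h|\le\frac12$. Use the same gain $K$ from the three initial states $x_0$ and $x_0\pm h$. Lemma 2(c) and (16) give
$$
2\Psi(x_0)-\Psi(x_0+h)-\Psi(x_0-h)\le\Lambda|h|^2+2\Delta+c\eta.
$$
Write $X=X(\cdot\,;x_0)$. By (5) and (12), replacing $X(\cdot\,;x_0\pm h)$ by $X\pm\Phi h$ changes the left side by at most $c|h|^2$. The running cost $|x|^2K'RK+2|x|K'Sx+x'qx$ has a Lipschitz gradient in $x$. Its second difference therefore contributes at most $c|h|^2$ in absolute value.

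Let $U=V^\eta-c_0|\cdot|^2$, let $\phi_1,\dots,\phi_N$ be the columns of $\Phi$, and define for $s>0$
$$
\mathcal D(t)=\sum_{i=1}^N\big[2U(t,X)-U(t,X+s\phi_i)-U(t,X-s\phi_i)\big].
$$
This process is continuous and adapted, and it is nonnegative by concavity. Taking $h$ along the coordinate axes, we obtain
$$
\mathrm E\,\mathcal D(\tau)\le c(s^2+\varepsilon^2)
$$
for $s\le\frac12$. The same bound holds for $s>\frac12$ because $|U(t,x)|\le c|x|^2$. Now let $\tau$ be the first time $\mathcal D$ reaches a level $b>0$, or $T$ if there is none. Then
$$
\mathbb P\Big(\sup_t\mathcal D(t)\ge b\Big)\le c(s^2+\varepsilon^2)/b. \tag{18}
$$

Let $\rho=M^{1/5}$ and $s=2\sqrt N\rho\varepsilon$. By (5), outside an event of probability at most $c/\rho$, both $|X|\,\|\Phi^{-1}\|$ and $|X|^{-1}$ stay below $\rho$. The convex hull of the points $\pm s\phi_i$ then contains the ball of radius $2\varepsilon|X|$ about the origin.

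Fix $t$ and $p\in\partial U(t,X)$. The function
$$
w(h)=U(t,X)+p'h-U(t,X+h)
$$
is convex and nonnegative, and $w(\pm s\phi_i)\le\mathcal D(t)$. Thus $0\le w\le\mathcal D(t)$ on that ball. Its subgradients on the ball of half the radius have norm at most $\mathcal D(t)/(\varepsilon|X|)$. By homogeneity, $\partial U(t,|X|z)=|X|\,\partial U(t,z)$. Hence the diameter in (17) is at most
$$
2\rho^2\mathcal D(t)/\varepsilon+4c_0\varepsilon.
$$

We may assume $M\ge8c_0$, since smaller $M$ are covered by enlarging $c$. Apply (18) with $b=M\varepsilon^2/(4\rho^2)$. The total exceptional probability is at most $c/\rho+c\rho^4/M\le cM^{-1/5}$. ∎

**Lemma 4.** *Let $0<\Delta\le\frac12$ and $0\le\eta\le\Delta$. Suppose that $K^1,K^2\in\mathcal G$ both satisfy (15) along their own paths from $x_0$, and that $K^1$ is $\Delta$-optimal. Then*
$$
\mathrm E\int_0^T|K^1-K^2|^2dt\le c\,|\log\Delta|^{-1/5}. \tag{19}
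$$

*Proof.* The gains are bounded, so we may assume that $\Delta$ is small. Put
$$
\xi=\theta^1-\theta^2,\qquad r(t)=\sum_{i=1}^2|K^i-\kappa^\eta(t,\theta^i)|.
$$
Then $\xi(0)=0$ and $\mathrm E\int_0^Tr\,dt\le c\sqrt\Delta$. By (3), the drift of $\xi$ is bounded by $c(|\xi|+|K^1-K^2|)$. Its diffusion coefficient is bounded by $c|\xi|$, because $\nu_j$ does not depend on the gain.

Let
$$
l=\lfloor\tfrac18\log_2(1/\Delta)\rfloor,\qquad h=2T/l,\qquad\varepsilon_i=2^{-i}\Delta^{1/8}\quad(0\le i\le l).
$$
Thus $\varepsilon_i\ge\Delta^{1/4}$. Let $\tau_i$ be the first time at which $|\xi|=\varepsilon_i$, with $\tau_i=\infty$ if there is none. For $i<l$, consider the event of a fast crossing,
$$
E_i=\{\tau_i\le T,\ \tau_i-\tau_{i+1}\le h\}.
$$

Apply Lemma 3 to $K^1$ at scale $\varepsilon_i$. When (17) holds, (13) gives
$$
|K^1-K^2|\le cM\varepsilon_i+r(t)\qquad\text{for }t\le\tau_i\wedge T. \tag{20}
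$$
Let $I_i$ be the increment of the martingale part of $\xi$ between $\tau_{i+1}\wedge T$ and $\tau_i\wedge(\tau_{i+1}+h)\wedge T$. Then $\mathrm E|I_i|^2\le c\varepsilon_i^2h$. If $E_i$ and (17) both hold, then
$$
\frac{\varepsilon_i}2\le c_3hM\varepsilon_i+c_3\int_0^Tr\,dt+|I_i|
$$
for a fixed constant $c_3$. Choose $M=1/(4c_3h)$, which is at least $1$ for small $\Delta$. One of the last two terms must then be at least $\varepsilon_i/8$. Lemma 3 and Markov's inequality yield
$$
\mathbb P(E_i)\le c\big(M^{-1/5}+\sqrt\Delta/\varepsilon_i+h\big)\le c\,l^{-1/5}.
$$

On $\{\tau_0\le T\}$, the $l$ crossing times $\tau_i-\tau_{i+1}$ have sum at most $T$. At least half of them are therefore at most $h$. Hence
$$
\mathbb P(\tau_0\le T)\le\frac2l\sum_{i<l}\mathbb P(E_i)\le c\,l^{-1/5}.
$$
So, outside an event of probability at most $cl^{-1/5}$, inequality (20) holds with $i=0$ on all of $[0,T]$. Since $|K^1-K^2|\le2L$,
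$$
\mathrm E\int_0^T|K^1-K^2|^2dt\le c\big(l^{-1/5}+l\Delta^{1/8}+\sqrt\Delta\big).
$$
This proves (19). ∎

### 3.4 Solution of Problem $(\mathcal P^T_{\rm LQ})$

Write $\kappa=\kappa^0$. Where $G(t,\cdot)$ is differentiable on $\mathbb S$, it is given by the quadratic program
$$
\kappa(t,\theta)=\arg\min_{K\in\mathcal K(t)}f\big(t,\theta,K,G(t,\theta),\nabla G(t,\theta)\big).
$$
Elsewhere it is defined by the chosen supergradient. We can now state the main result.

**Theorem 2.** *Consider system (1) in any dimension $N$, under Assumptions 1 and 2. Let $G$ be the vanishing viscosity solution of (6).*

*(a) For every $x_0\ne0$,*
$$
v(\mathcal P^T_{\rm LQ})=|x_0|^2\,G(0,x_0/|x_0|).
$$

*(b) Let $x_0$ be regular, as almost every $x_0$ is. With the feedback*
$$
u^*(t)=|x(t)|\,\kappa\Big(t,\frac{x(t)}{|x(t)|}\Big),\qquad u^*(t)=0\ \text{ if }x(t)=0, \tag{21}
$$
*equation (1) has a unique strong solution $x^*$, and $(x^*,u^*)$ is the unique optimal pair. Almost surely, for all $t$, $x^*(t)\neq0$ and $G(t,\cdot)$ is differentiable at $x^*(t)/|x^*(t)|$.*

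*(c) Let $x_0\in\mathbb S$ be regular and put $K^*=u^*/|x^*|$. For $0<\Delta\le\frac12$, every $\Delta$-optimal $K\in\mathcal G$ satisfies*
$$
\mathrm E\int_0^T|K-K^*|^2dt\le c(x_0)\,|\log\Delta|^{-1/5}.
$$

*(d) If $N=1$, every $x_0\ne0$ is regular, and (21) is the piecewise linear policy of [1]. If $N=2$, an optimal pair exists for every $x_0\neq0$.*

*Proof.* By homogeneity we may take $|x_0|=1$. Letting $\eta\to0$ in (14) shows that every admissible cost is at least $V(0,x_0)$. With (9), this proves (a).

*Existence and (c).* Let $x_0$ be regular. By Lemma 2(b) with $\eta=\Delta$, Lemma 4 applies to any two $\Delta$-optimal gains. A minimizing sequence in $\mathcal G$ is therefore Cauchy in $L^2$. Its limit $K^*$ lies in $\mathcal G$ and is optimal, because $J$ is continuous. Lemma 4 also gives (c). Let $x^*$ and $\theta^*$ be the state and direction under $K^*$.

*Feedback form.* Apply Lemma 3 to $K^*$ with $\Delta=\eta=0$ and $M=\varepsilon^{-1/2}$. Outside an event of probability at most $c\varepsilon^{1/10}$, the set $\partial V(t,\theta^*(t))$ has diameter at most $\sqrt\varepsilon$ for all $t$. Let $\varepsilon\to0$. Almost surely this set is a singleton for all $t$, which is the asserted differentiability.

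By (12) and the convergence $V^\eta\to V$, every limit point of $\nabla V^\eta(t,\theta^*(t))$ as $\eta\to0$ belongs to this singleton. Hence $\kappa^\eta(t,\theta^*(t))\to\kappa(t,\theta^*(t))$. Letting $\eta\to0$ in (15), with $\Delta=0$, gives $K^*=\kappa(t,\theta^*)$. Thus $x^*$ solves the closed-loop equation.

*Uniqueness of the closed-loop solution.* Any solution is generated by a gain $K^2\in\mathcal G$ with $K^2=\kappa(t,\theta^2)$. Both $K^*$ and $K^2$ satisfy (15) with $\eta=0$ and every $\Delta>0$. Lemma 4 gives $K^2=K^*$.

*Uniqueness of the optimal pair.* Let $(x,u)$ be optimal. Since $|\kappa^\eta|\le L$, letting $\eta\to0$ in (14) shows that $|K|\le L$ before $\zeta$. By (3), $x$ then never reaches zero. So $K\in\mathcal G$, and (c) gives $K=K^*$. This completes (b).

*Dimensions one and two.* The case $N=1$ was noted in Sections 3.2 and 3.3. Let $N=2$ and let $x_0\in\mathbb S$ be arbitrary. Choose regular unit vectors whose angles decrease to the angle of $x_0$. Let $K_k$ and $\theta_k$ be their optimal gains and directions, and let $\varphi_k(t)$ be the continuous real lifts of the angles.

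Let $\tau$ be the first meeting time of $\varphi_k$ and $\varphi_{k+1}$. Use $K_k$ before $\tau$ and $K_{k+1}$ afterwards. The equation for the direction does not involve $y$, so the resulting direction is $\theta_k$ before $\tau$ and $\theta_{k+1}$ afterwards. The resulting state therefore solves the closed-loop equation. By (b), the two angles coincide after $\tau$.

It follows that $\varphi_k(t)$ is nonincreasing in $k$. These processes have uniformly bounded drift and diffusion coefficients, so the limit is finite. Thus $\theta_k(t)$ converges almost surely for each $t$. By (15), for $\eta>0$,
$$
\mathrm E\int_0^T|K_k-K_i|\,dt\le2c_2\sqrt\eta+\mathrm E\int_0^T|\kappa^\eta(t,\theta_k)-\kappa^\eta(t,\theta_i)|\,dt.
$$
The function $\kappa^\eta$ is bounded and continuous in $\theta$. Let $k,i\to\infty$ and then $\eta\to0$. The bounded gains $K_k$ are Cauchy in $L^1$, and hence in $L^2$. Their limit is optimal at $x_0$ by the continuity of $J$ and $V$. ∎

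## 4. Illustrative Examples

The first two examples have $N=n=2$ and the upper and lower bound constraint $|u_1|,|u_2|\le|x|$. Both satisfy Assumptions 1 and 2, with $R=I$ and $q_T=0$.

**Example 1 (an exceptional state).** Let $\dot x_1=u_1$ and $\dot x_2=0$, with $x_0=(0,1)'$ and cost
$$
\mathrm E\int_0^1\big[u_1^2+(u_2-10x_2)^2\big]dt.
$$
If $u_1\equiv0$, the cost is at least $81$. The control $u_1=1$, $u_2=\sqrt{1+t^2}$ has cost
$$
101+\tfrac43-20\int_0^1\sqrt{1+t^2}\,dt<80.
$$
An optimal control exists by Theorem 2(d), and it has $u_1\not\equiv0$. Its mirror image under $(x_1,u_1)\mapsto(-x_1,-u_1)$ is a second optimal control. So $x_0$ is not regular.

Moreover, $\kappa$ is not Lipschitz in $\theta$ uniformly in $t$. If it were, the mirror-image optimal controls from regular states $(\pm a,1)'$ would converge, as $a\to0$, to one and the same optimal control. That control would have $u_1\equiv0$.

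**Example 2 (non-radial control noise).** We remove $\Pi$ from (1). Let $m=1$, $t_1=1/101$ and $T=t_1+1$. Consider
$$
dx_1=\mathbf 1_{\{t<t_1\}}u_1\,dW,\qquad dx_2=0,
$$
with cost
$$
\mathrm E\int_0^T\Big[\big(u_1-10x_1\mathbf 1_{\{t<t_1\}}\big)^2+(u_2-10x_2)^2\Big]dt.
$$
We show that no optimal control exists when $x_2(0)\ne0$.

By scaling and symmetry, take $x_2=1$. Put $\xi=x_1$, $\rho=\sqrt{1+\xi^2}$ and $\psi=((\rho-10)^+)^2$, which is convex in $\xi$. It is optimal to take $u_2=\min\{\rho,10\}$, with cost rate $(\rho-10)^2-\psi$, and to take $u_1=0$ after $t_1$. By Itô's formula for $\xi^2$ and $\rho$, the cost is then a constant plus
$$
\mathrm E\int_0^{t_1}\Big[(a(t)-10\rho^{-3})u_1^2-20u_1\xi-20\rho-\psi\Big]dt-\mathrm E\,\psi(\xi(t_1)), \tag{22}
$$
where $a(t)=2+101(t_1-t)\le3$.

Let $s=|\xi|/\rho$, so that $\rho^{-3}\ge1-\frac32s$. Then $a-10\rho^{-3}<10s$. The minimum of the integrand over $|u_1|\le\rho$ is thus attained only at $u_1=\rho\operatorname{sgn}\xi$, with either sign allowed at $\xi=0$. The minimum value is
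$$
h(t,\xi)=a\rho^2-10/\rho-20|\xi|\rho-20\rho-\psi.
$$
This is concave in $\xi$. Its kink at zero is concave, and elsewhere $h_{\xi\xi}\le2a-10\rho^{-3}-40s<0$.

Let $Y$ solve $dY=\rho(Y)\,d\beta$ with $Y(0)=\xi(0)$, where $\beta$ is a Brownian motion. Hajek's comparison theorem [21] states that if $d\xi=u_1dW$ with $|u_1|\le\rho(\xi)$ and $\rho$ Lipschitz, then $\mathrm E\phi(\xi(t))\le\mathrm E\phi(Y(t))$ for convex $\phi$. Hence (22) is at least
$$
\int_0^{t_1}\mathrm E\,h(t,Y(t))\,dt-\mathrm E\,\psi(Y(t_1)).
$$
This bound is the infimum. To see this, take $u_1=\pm\rho(\xi)$, using the sign of $\xi$ at the preceding point of a time grid. Then $\xi$ has the law of $Y$ on $[0,t_1]$, and (22) tends to the bound as the grid is refined.

An optimal control would therefore give
$$
d\xi=\operatorname{sgn}(\xi)\rho(\xi)\,dW\quad\text{on }[0,t_1],
$$
and $\xi$ would have the law of $Y$. Tanaka's argument excludes this. If $\mathcal L$ is the local time of $\xi$ at zero, then $dW=\rho^{-1}(d|\xi|-d\mathcal L)$, so $W$ is determined by $|\xi|$. Since $\xi$ is adapted to $W$, the value $\xi(t_1)$ would also be determined by $|\xi|$. But $Y$ reaches zero before $t_1$ with positive probability. On that event, by symmetry, its final sign is a fair coin given $|Y|$. This is a contradiction.

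**Example 3 (degenerate weights).** Let $N=1$ and $dx=u\,dW$, with no constraint and with cost
$$
\mathrm E\int_0^1\big(\sqrt{1-t}\,u+x\big)^2dt.
$$
These data satisfy the assumptions of [1]. For $0<b<1$, use $u=-bx/\sqrt{1-t}$ until time $1-s$, and $u=0$ afterwards. The cost is at most
$$
x_0^2\Big(\frac{1-b}{1+b}+s^{1-b^2}\Big),
$$
so the infimum is zero. Zero cost forces $u=-x/\sqrt{1-t}$. Then $\mathrm E\,x(t)^2=x_0^2/(1-t)$, which is impossible for a square-integrable control. So some positivity beyond $Q\succeq0$ is needed even in the scalar theorem.

## 5. Conclusion

Under Assumptions 1 and 2, the feedback solution of the LQ problem with $Hu\le d|x|$ extends to every state dimension when the control-dependent noise is absent or radial. For almost every initial state, the feedback has a unique strong closed-loop solution and gives the unique optimal control. Neither convexity of the problem nor nondegeneracy of the noise is required. For $N\ge2$ the Riccati equation is a partial differential equation on the sphere. We do not know whether an optimal control always exists at the exceptional initial states when $N\ge3$.
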